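# A Short Stability Proof for Concurrent Learning Adaptive Model Predictive Control, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short stability proof for Anubi's adaptive predictive controller, in which the input and the parameter estimate are optimized together. The original theorem asserts local asymptotic stability with parameter convergence. It is false as printed, and is proved here in two corrected forms. Both assume a convex parameter set, together with the original regularity, excitation and feasibility conditions. The first form adds the two premises on which the original argument relies: the state follows its prediction, and the optimal cost is continuous at the origin. The second replaces both premises by stabilizability of the linearized plant. It gives local exponential stability for the physical plant, and for the original closed loop when the estimates stay in the parameter set. Neither form restricts the learning gain. Two counterexamples show that the added hypotheses cannot simply be omitted.

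## 1 Introduction

A model predictive controller (MPC) solves an optimal control problem at each sampling instant and applies the first part of the solution. With an exact model, the unused part of that solution is a candidate at the next instant, so the optimal cost decreases. Chen and Allgöwer [3] proved asymptotic stability in this way for plants with a stabilizable linearization. With an inexact model the argument must be modified. Stability under small model errors that vanish at the origin is established in [10, 11, 12], and a recent adaptive design is analyzed in [8].

Concurrent learning [4] identifies unknown parameters from recorded data, and it was combined with MPC in [5]. Anubi [1] added the misfit on the recorded data to the control cost and minimized the sum over inputs and parameters. The main result, [1, Theorem 2], asserts local asymptotic stability with parameter convergence. Its proof first extracts a decrease of the misfit from the update law, under a restriction on the gain. It then applies Barbalat's lemma to an augmented Lyapunov functional.

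That proof relies on two premises which are absent from the statement. The closed-loop state is identified with its prediction [1, (20) and (31)], although the two are driven by different parameters. Also, continuity of the optimal cost at the origin is imported from [2, Lemma A.1], without the stabilizability assumption made in [3]. The examples below show that the printed statement is false, so some correction is unavoidable.

In this paper, the optimal cost is shown to bound the state and the parameter error directly. Under the two premises, the full conclusion then follows in a few lines (Theorem 1). If the linearized plant is stabilizable, both premises can be discarded and the convergence is locally exponential (Theorem 2). As in the original argument, the parameter set is taken to be convex, and estimates that drive the closed loop are taken to lie in it. The pseudospectral result [1, Theorem 3] is not considered.

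Several ideas come from earlier work. The shifted candidate in Theorem 1 is the standard one [3], and Lemma 2 is a quantitative relative of Tao's substitute for Barbalat's lemma [13]. Comparing a cost-biased estimate with the true parameter goes back to Kumar and Becker [9]. Theorem 2 is closest to the discrete-time analysis of Moldenhauer et al. [11], from which the idea of truncating the horizon and bounding the tail quadratically is taken. Cutting a prediction where its state is small appears in [6]. Here the Lyapunov function in Theorem 2 is the optimal cost of the true plant, so no continuity estimate for a value function has to be derived.

Section 2 fixes the notation, and Section 3 bounds the parameter error by the misfit. The scheme and both theorems are in Section 4. Section 5 contains the counterexamples, and Section 6 concludes.

## 2 Notation

Vectors are columns, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\|x\|_Q^2=x^TQx$. The $\mathcal L_2$ norm on $[0,T]$ is $\|\cdot\|_2$. The relation $\preceq$ compares quadratic forms. The $n\times p$ Jacobian of $f$ with respect to its parameter is $f_\theta$. The true parameter is always $\theta$, while $\vartheta$ is a generic one.

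## 3 The Concurrent Learning Estimate

The plant is
$$\dot x=f(x,u,\theta),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\quad \theta\in\Theta\subset\mathbb R^p. \tag{1}$$
An input is *admissible* if it is piecewise continuous, right continuous and $\mathcal U$-valued. The assumptions of [1] are:

- **(A1)** $f$ is $C^2$ on $\mathbb R^n\times\mathbb R^m\times\mathbb R^p$, and $f(0,0,\vartheta)=0$ for $\vartheta\in\Theta$.
- **(A2)** $\mathcal U$ is a compact convex neighborhood of $0$.
- **(A3)** Each initial state, admissible input and parameter in $\Theta$ determine a unique solution on $[0,\infty)$.

Let $(x_H,u_H)$ be a recorded trajectory of (1) on $[0,T]$, and let $\Gamma:[0,T]\to\mathbb R^{n\times p}$ be a square integrable weight. The misfit and the learning direction are
$$\epsilon(\vartheta)=\int_0^T\|\dot x_H-f(x_H,u_H,\vartheta)\|^2d\tau,\qquad G(\vartheta)=\int_0^T\Gamma^T\big(\dot x_H-f(x_H,u_H,\vartheta)\big)d\tau .$$
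Both vanish at $\theta$. With $f_\theta$ evaluated at $(x_H,u_H,\vartheta)$, put $\Phi(\vartheta)=\int_0^Tf_\theta^Tf_\theta\,d\tau$ and $\Psi(\vartheta)=\int_0^T\Gamma^Tf_\theta\,d\tau$. The excitation conditions of [1] require, for some $\lambda_1,\lambda_2>0$,
$$\lambda_1I\preceq\Phi(\vartheta)\preceq\lambda_2I,\qquad \lambda_1I\preceq\Psi(\vartheta)\preceq\lambda_2I\qquad(\vartheta\in\Theta). \tag{2}$$
In [1] these are applied on the segment joining $\theta$ to an estimate, so convexity of $\Theta$ is implicit there. Only the following is used below:

- **(A4)** $\Theta$ is convex, and $\lambda_1I\preceq\Psi(\vartheta)$ for $\vartheta\in\Theta$.

**Lemma 1.** *Under (A1) and (A4), every $\vartheta\in\Theta$ satisfies*
$$\lambda_1\|\theta-\vartheta\|\le\|G(\vartheta)\|\le\|\Gamma\|_2\,\epsilon(\vartheta)^{1/2}.$$

*Proof.* Let $d=\theta-\vartheta$. Since $G(\theta)=0$ and the Jacobian of $G$ is $-\Psi$,
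$$d^TG(\vartheta)=\int_0^1d^T\Psi(\theta-sd)\,d\;ds\ge\lambda_1\|d\|^2 .$$
This gives the first inequality. The second is the Cauchy–Schwarz inequality. ∎

## 4 The Adaptive Predictive Control Scheme

Fix $\gamma,T_s,k_\theta>0$ and symmetric positive definite matrices $Q,R$. Let $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$, and choose $q>0$ with $\ell\ge q(\|x\|^2+\|u\|^2)$. For admissible $\bar u$ and $\vartheta\in\Theta$, define
$$J(\xi,\bar u,\vartheta)=\int_0^\infty\ell(\bar x,\bar u)\,ds+\gamma\epsilon(\vartheta),\qquad \dot{\bar x}=f(\bar x,\bar u,\vartheta),\quad \bar x(0)=\xi .$$
Let $J^*(\xi)$ be the infimum over $(\bar u,\vartheta)$. Write $t_j=jT_s$, $I_j=[t_j,t_{j+1})$ and $x_j=x(t_j)$.

*Feasibility* means that a minimizer $(\bar u_j,\bar\theta_j)$ of finite cost exists at each $x_j$. Any minimizer may be chosen. On $I_j$, the input and the estimate are
$$u(t)=\bar u_j(t-t_j),\qquad \hat\theta(t)=\bar\theta_j+(t-t_j)k_\theta^{-1}G(\bar\theta_j). \tag{3}$$
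Put $\tilde\theta=\theta-\hat\theta$. Since $\gamma\epsilon(\bar\theta_j)\le J^*(x_j)$, Lemma 1 gives
$$\max\big\{\|\theta-\bar\theta_j\|^2,\ \|\tilde\theta(t)\|^2\big\}\le c\,J^*(x_j)\qquad(t\in I_j), \tag{4}$$
where $c=\gamma^{-1}\|\Gamma\|_2^2(\lambda_1^{-1}+T_sk_\theta^{-1})^2$.

The state obeys
$$\dot x=f\big(x,u(t),\pi(t)\big), \tag{5}$$
and three choices of $\pi$ have to be distinguished:

- The *nominal loop* has $\pi=\bar\theta_j$ on $I_j$. The state follows its prediction, as it does in the proof in [1].
- The *estimated loop* has $\pi=\hat\theta$. This is the closed loop written in [1, (15)].
- The *physical loop* has $\pi=\theta$.

### 4.1 Stability Analysis

**Definition 1.** A loop is *stable* if $\sup_{t\ge0}(\|x(t)\|+\|\tilde\theta(t)\|)\to0$ as $x_0\to0$. It is *asymptotically stable with parameter convergence* if, in addition, $x(t)\to0$ and $\tilde\theta(t)\to0$ for all sufficiently small $x_0$.

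The printed theorem claims this local property for the estimated loop. Its hypotheses are (A1)–(A3), the conditions (2), feasibility, and the gain restriction
$$k_\theta\ge T_s\lambda_2^3/\lambda_1^2. \tag{6}$$
The proofs below do not use (6). They rest on (4) and on a matching bound for the state.

**Lemma 2.** *Assume (A1) and (A2). For each $D>0$ there is $\kappa>0$ with the following property. Let $\dot x=f(x,u,\vartheta)$ on an interval $I$ of length $T_s$, where $u$ is admissible, $\vartheta\in\Theta$ and $\|\vartheta-\theta\|\le D$. Then*
$$\kappa\min\{\|x(t)\|^2,1\}\le\int_I\ell(x,u)\,ds\qquad(t\in I).$$

*Proof.* By (A1) and (A2), $\|f(x,u,\vartheta)\|\le L(\|x\|+\|u\|)$ for $\|x\|\le1$, with $L$ depending only on $D$. Hence the absolutely continuous function $\mu=\min\{\|x\|^2,1\}$ satisfies $\mu\le C\ell$ and $|\dot\mu|\le C\ell$ almost everywhere, for some $C=C(D)$. Thus $\mu(t)\le\mu(s)+C\int_I\ell$ for $s,t\in I$. Averaging over $s$ gives $\mu(t)\le C(T_s^{-1}+1)\int_I\ell$. ∎

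The original theorem, with the premises of its proof made explicit, now follows.

**Theorem 1.** *Assume (A1)–(A4) and feasibility. Then every solution of the nominal loop satisfies $x(t)\to0$. If also $J^*(\xi)\to0$ as $\xi\to0$, then the nominal loop is asymptotically stable with parameter convergence.*

*Proof.* Let $\ell_j=\int_{I_j}\ell(x,u)\,dt$. The unused part of $\bar u_j$, paired with the same parameter $\bar\theta_j$, is a candidate at $x_{j+1}$. Therefore
$$J^*(x_{j+1})\le J^*(x_j)-\ell_j .$$
It follows that $J^*(x_j)\le J^*(x_0)$ and $\sum_j\ell_j\le J^*(x_0)$. By (4), Lemma 2 applies on every $I_j$ with $D^2=\max\{1,cJ^*(x_0)\}$. So, for $t\in I_j$,
$$\kappa\min\{\|x(t)\|^2,1\}\le\ell_j\le J^*(x_0),\qquad \|\tilde\theta(t)\|^2\le cJ^*(x_j)\le cJ^*(x_0). \tag{7}$$
Since $\ell_j\to0$, the state tends to zero.

Now suppose that $J^*(\xi)\to0$ as $\xi\to0$. Then $J^*(x_j)\to0$, so $\tilde\theta(t)\to0$ by (7). For small $x_0$ one has $D=1$, so $\kappa$ is independent of $x_0$ and (7) also gives stability. ∎

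**Remark 1.** No decrease of the misfit along the update law has to be proved, because the estimate is reset at every sample and (4) bounds its error. This removes [1, Lemma 1], the restriction (6), the augmented functional and Barbalat's lemma.

Next, both premises are replaced by the stabilizability assumption of [3]. Let $A$ and $B$ be the Jacobians of $f$ with respect to $x$ and $u$ at $(0,0,\theta)$.

**Theorem 2.** *Assume (A1)–(A4) and feasibility, and let $(A,B)$ be stabilizable. For the estimated loop, assume also that $\hat\theta$ takes values in $\Theta$ or that $\theta$ is interior to $\Theta$. Then there are $\eta,C,\alpha>0$ such that, in each of the three loops, $\|x_0\|\le\eta$ implies*
$$\|x(t)\|+\|\tilde\theta(t)\|\le Ce^{-\alpha t}\|x_0\|\qquad(t\ge0).$$

*Proof.* Let $V(\xi)=\inf_{\bar u}J(\xi,\bar u,\theta)$ be the optimal cost of the true plant, so that $J^*\le V$. Choose $K$ with $A+BK$ Hurwitz. An equilibrium of a $C^1$ field with Hurwitz Jacobian is locally exponentially stable [7, Chapter 4]. Hence, from small initial states, the feedback $u=Kx$ is admissible for (1) and has cost $O(\|\xi\|^2)$. Together with Lemma 2 for $D=1$, this gives $M>0$ and $r\in(0,1]$ such that
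$$\kappa\|\xi\|^2\le V(\xi)\le M\|\xi\|^2\qquad(\|\xi\|\le r). \tag{8}$$
Fix $H=2M^2/(q\kappa)$.

Consider one sampling step, with time shifted so that $t_j=0$, and let $a=\|x_j\|$ be small. Write $(\bar u,\bar\theta)$ for the minimizer and $\bar x$ for its prediction. The constants in $O(\cdot)$ depend on neither $x_j$ nor the minimizer.

*The prediction.* By (8),
$$\int_0^\infty\ell(\bar x,\bar u)\,ds\le J^*(x_j)\le V(x_j)\le Ma^2 . \tag{9}$$
By (4), the parameters $\bar\theta$, $\hat\theta(s)$ and $\pi(s)$ are within $O(a)$ of $\theta$ for $s<T_s$. In particular, $\pi(s)\in\Theta$ in all the stated cases. Lemma 2 shows that $\bar x=O(a)$ on $[0,\infty)$ and that $\int_0^{T_s}\ell(\bar x,\bar u)\,ds\ge\kappa a^2$. By (9), there is $h\in[T_s,T_s+H]$ with $q\|\bar x(h)\|^2\le Ma^2/H$, that is, $M\|\bar x(h)\|^2\le\kappa a^2/2$. Therefore
$$\int_{T_s}^h\ell(\bar x,\bar u)\,ds+M\|\bar x(h)\|^2\le V(x_j)-\tfrac12\kappa a^2 . \tag{10}$$

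*The prediction error.* Let $y$ start at $x_j$ and be driven by $\bar u$, with parameter $\pi(s)$ before time $T_s$ and $\theta$ afterwards. Then $y=x$ on $[0,T_s]$.

For $\vartheta,\vartheta'\in\Theta$ near $\theta$, the map $f(\cdot,\cdot,\vartheta')-f(\cdot,\cdot,\vartheta)$ vanishes at $(0,0)$. Since $f$ is $C^2$, its Lipschitz constant on bounded sets is $O(\|\vartheta'-\vartheta\|)$. So, as long as $\|y\|\le1$,
$$\|\dot y-\dot{\bar x}\|\le O(1)\,\|y-\bar x\|+O(a)\,(\|\bar x\|+\|\bar u\|).$$
By (9) and the Cauchy–Schwarz inequality, $\int_0^h(\|\bar x\|+\|\bar u\|)\,ds=O(a)$. Gronwall's inequality gives $y-\bar x=O(a^2)$. For small $a$, $y$ therefore never reaches the unit sphere, and on all of $[0,h]$,
$$y-\bar x=O(a^2),\qquad y=O(a). \tag{11}$$

*The decrease.* On $[T_s,h]$, $y$ is a trajectory of the true plant starting from $x_{j+1}$. Concatenating inputs and using (8) gives
$$V(x_{j+1})\le\int_{T_s}^h\ell(y,\bar u)\,ds+M\|y(h)\|^2\le V(x_j)-\tfrac12\kappa a^2+O(a^3),$$
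where the second step uses (11) and (10). Thus there is $a_0\in(0,r]$ such that $a\le a_0$ implies $\|x_{j+1}\|\le r$ and
$$V(x_{j+1})\le V(x_j)-\tfrac14\kappa a^2\le\rho V(x_j),\qquad \rho=1-\frac{\kappa}{4M}.$$
If $\|x_0\|\le a_0\sqrt{\kappa/M}$, induction and (8) give $\|x_j\|\le\sqrt{M/\kappa}\,\rho^{j/2}\|x_0\|\le a_0$ for all $j$. Finally, $\|x(t)\|+\|\tilde\theta(t)\|=O(\|x_j\|)$ on $I_j$, by (11) and (4). ∎

## 5 Examples

Both examples satisfy every hypothesis of [1, Theorem 2]. In each, $\theta=0$, $\Theta=\mathbb R^p$, $\mathcal U=[-1,1]$, $Q=I$ and $R=\gamma=T_s=1$. The field $f$ does not depend on $u$, which those hypotheses allow, so the optimal input is zero.

### 5.1 Example 1

This example refutes the printed statement for all three loops. It is built on a textbook equilibrium that is attractive but unstable.

Let $n=2$ and $p=1$, and write $x=(r\cos\phi-1,\ r\sin\phi)$. Let $f_0$ be a smooth compactly supported field which, on the annulus $\frac12\le r\le2$, is given by
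$$\dot r=1-r,\qquad \dot\phi=1-\cos\phi .$$
Take a point $x^\circ$ outside the support of $f_0$. Take a smooth compactly supported field $b$ that vanishes on the annulus and has $\|b(x^\circ)\|=1$. Set
$$f=f_0(x)+\vartheta\, b(x),\qquad x_H\equiv x^\circ,\qquad T=1,\qquad \Gamma=b(x^\circ).$$
Then (A1)–(A4), (2) and (6) hold with $\lambda_1=\lambda_2=k_\theta=1$, and $\epsilon(\vartheta)=\vartheta^2$.

The annulus is an invariant neighborhood of $x=0$, on which $\vartheta$ has no effect. There $r-1$ decays exponentially, and either $\phi\equiv0$ or $\frac{d}{dt}\cot(\phi/2)=-1$. Thus $\|x(t)\|=O(1/t)$ and the cost is finite. The problem is therefore feasible at all times, with $\bar\theta_j=\hat\theta=\theta$, and the three loops coincide.

However, every solution starting at $r=1$ with small $\phi>0$ passes through $x=(-2,0)$. The origin is unstable. So continuity of $J^*$ cannot be omitted from Theorem 1, nor stabilizability from Theorem 2.

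### 5.2 Example 2

This example shows that continuity of $J^*$ does not suffice for the estimated loop.

Let $n=1$ and $p=2$, and set
$$f=\chi(x)g(\vartheta)x-|x|^{3/2}x+b(x)\vartheta,\qquad g(\vartheta)=(81\vartheta_2)^2-\vartheta_1^2 .$$
Here $\chi$ is smooth, equals $1$ for $|x|\le\frac12$, and vanishes for $|x|\ge1$. The record $x_H$ solves $\dot x=-x^{5/2}$ from $x=2$ to $x=1$. The row $b=(b_1,b_2)$ consists of smooth functions with disjoint supports in $(1,2)$, scaled so that $\|b_i(x_H)\|_2=1$. Put
$$\Gamma=b(x_H)S,\qquad S=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
Then $\Phi=I$, $\Psi=S$, $\epsilon(\vartheta)=\|\vartheta\|^2$ and $G(\vartheta)=-S\vartheta$. So (A1)–(A4), (2) and (6) hold with $\lambda_1=1$, $\lambda_2=3$ and $k_\theta=27$.

The true parameter has cost $2|\xi|^{1/2}$, so $J^*$ is finite everywhere and continuous at $0$. A minimizer always exists, since $J(\xi,0,\cdot)$ is coercive and, by Fatou's lemma, lower semicontinuous.

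Let $x_j=\xi\in(0,10^{-3}]$. A nonzero $\vartheta_2$ increases both the misfit and the field on $(0,\frac12]$. By comparison of scalar solutions, the minimizer has the form $(\vartheta_1,0)$. With $\beta=\vartheta_1^2$, its cost is
$$\int_0^\xi\frac{z\,dz}{\beta+z^{3/2}}+\beta .$$
The choice $\beta=\xi$ costs at most $\frac32\xi$, while the integral is at least $\xi^2/\big(2(\beta+\xi^{3/2})\big)$. The optimal $\beta$ therefore satisfies
$$\tfrac13\xi-\xi^{3/2}\le\beta\le\tfrac32\xi .$$
By (3), $\hat\theta(t_j+s)=\vartheta_1\,(1-2s/27,\ -s/27)$ for $0\le s<1$, so
$$(9s^2-1)\beta\le g(\hat\theta)\le9s^2\beta .$$
In the estimated loop, $\dot x/x=g(\hat\theta)-x^{3/2}$ while $0<x\le\frac12$. Hence $0<x\le\xi e^{3\beta}\le2\xi$ on $I_j$, and
$$\log\frac{x_{j+1}}{x_j}\ge2\beta-(2\xi)^{3/2}\ge\tfrac23\xi-5\xi^{3/2}\ge\tfrac12\xi .$$
From any small $x_0>0$, the samples thus grow until they exceed $10^{-3}$. The estimated loop is unstable, although the nominal loop is asymptotically stable by Theorem 1. Stabilizability in Theorem 2 therefore cannot be weakened to continuity of $J^*$.

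## 6 Conclusion

The main theorem of [1] is false as printed. For a convex parameter set, and under the two premises used in the original argument, its conclusion follows from one cost comparison and two elementary bounds. If the linearized plant is stabilizable, the same bounds and Gronwall's inequality give local exponential stability with parameter convergence. This covers the physical plant, and also the closed loop of [1] when its estimates lie in the parameter set. No restriction on the learning gain is needed in either case.
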